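\documentclass{article}
\usepackage{fullpage,hyperref,amsmath,amsfonts,amsthm,dsfont}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\I{\mathds{1}}
\def\eps{\epsilon}
\DeclareMathOperator{\err}{err}

\title{Cancelling Sampling Bias in Agnostic Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an agnostic active learner for binary classification whose labeled
sample needs no correction. With high probability, the hypotheses that make
the fewest mistakes on the queried examples are exactly those that make the
fewest mistakes on the entire data stream. The algorithm uses an unweighted
error minimization oracle, needs no knowledge of the noise, and can save
exponentially many labels even when the hypothesis class is misspecified. Its
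label complexity is optimal, up to logarithms, among learners that train in
this way. Under low noise with exponent $\alpha$, the optimal rate is
$\eps^{-(2-\alpha-\alpha^2)}$. The phenomenon is special to two labels: with
three, no such learner can guarantee a polynomial improvement over passive
learning.
\end{abstract}

\section{Introduction}

An active learner decides which examples are labeled, so its training set is
not a sample from the distribution on which it is tested. If the hypothesis
class does not contain the Bayes classifier, a hypothesis can be the best on
the queried examples and poor overall, however many labels are collected.

Theory deals with this sampling bias by changing how the final classifier is
trained. One may restrict it to a version space~\cite{BBL06,Han09,Kol10},
supply inferred labels for the skipped points~\cite{DHM07}, or attach
importance weights~\cite{BDL09}. Beygelzimer, Hsu, Langford, and
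Zhang~\cite{BHLZ10} showed that weights alone suffice, and so reduced active
learning to weighted empirical risk minimization (ERM).

Each of these corrections must be applied by whoever trains on the data, and
the weights of~\cite{BHLZ10} grow without bound. Most applied work makes no
correction and simply fits a model to the labeled examples~\cite{FGR21}. We
ask whether the queries can be chosen to make this practice correct, and how
much of the improvement in the rate of convergence then survives.

We answer both questions. Like the algorithm of~\cite{BHLZ10}, ours queries a
point whenever switching its predicted label would cost few training mistakes.
At any other point, it draws a random hypothesis that contradicts the
prediction, and \emph{that hypothesis} sets the query probability. With two
labels, this cancels the bias on average over the random hypothesis. An online
learning argument turns the average into a guarantee for every hypothesis. As
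a result, ordinary ERM on the queried examples has the same solutions as
ordinary ERM on all the data.

The cost has a simple form. Let $\phi(r)$ bound the probability of the region
where hypotheses with excess error at most $r$ disagree. To reach excess error
$\eps$, disagreement-based learners query about a $\phi(\eps)$ fraction of a
passive sample. We prove that without correction the optimal fraction is
$\phi(\phi(\eps))$. With three labels, the lower bound can be composed with
$\phi$ again and again. Under low noise with exponent $\alpha\in(0,1]$ and a
bounded disagreement coefficient, the exponents of $1/\eps$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Passive learning & $2-\alpha$ & \cite{MN06}\\
Active, with correction & $2-2\alpha$ & \cite{Han09,Kol10}\\
Active, no correction, two labels & $2-\alpha-\alpha^2$ & this paper\\
Active, no correction, three labels & $2-\alpha$ & this paper\\
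\hline
\end{tabular}
\end{center}
For $\alpha=1$, our algorithm reproduces the passive ERM on $n$ points with
$\mathrm{polylog}(n)$ labels, whereas the bound of~\cite{BHLZ10} is
$\tilde O(\sqrt n)$. For $\alpha<1$, our lower bound shows that importance
weighted ERM needs polynomially large weights to attain the exponent
$2-2\alpha$.

\subsection{Related Work}

The comparison between a leading hypothesis and the best one forced to
disagree with it at a single point is taken from~\cite{BHLZ10}, which builds
on~\cite{DHM07,BDL09}. Later work attained the exponent $2-2\alpha$ with an
ERM oracle, using weights and inferred labels~\cite{HAHLS15}, and removed the
disagreement coefficient from the leading term of the purely agnostic
bound~\cite{Han25}. These algorithms do not return the ordinary ERM on their
queried examples.

When the class contains the Bayes classifier, that classifier is optimal under
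every selection rule, and the difficulty studied here does not arise. Without
this assumption, uncertainty sampling can be inconsistent~\cite{DH08}, and has
been interpreted as a descent method on the zero-one loss~\cite{ML18}.
Farquhar, Gal, and Rainforth~\cite{FGR21} examine when removing the bias helps.
Cui and Lu~\cite{CL26} give an asymptotic analysis of a two-stage scheme for
linear models. We know of no published work that determines the rates
attainable without correction for general misspecified classes.

Our perturbation scheme is a form of follow-the-perturbed-leader~\cite{KV05}
with random playout~\cite{CS11,RSS12}; see~\cite{BH26} for recent work with
i.i.d.\ inputs. Its slightly biased labels play the role of the offset
in~\cite{LRS15}. Random hypotheses also decide the queries in
query-by-committee~\cite{FSST97}, under a different rule and in a noise-free
Bayesian model. The first step of our lower bound is the usual coin-testing
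argument~\cite{Kaa06,BDL09}.

\section{Preliminaries}

\subsection{Learning Model}

The learner sees i.i.d.\ copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair
$(X,Y)$, where $n\ge2$, and observes a label only if it queries it. It may also
draw extra unlabeled points. Labels are $\pm1$ except in
Section~\ref{sec:lower}. The class $\H$ is finite,
$\err(h):=\Pr(h(X)\ne Y)$, and $h^*$ minimizes $\err$ over $\H$. Put
\[
\Delta(h):=\err(h)-\err(h^*),\qquad \rho(h):=\Pr(h(X)\ne h^*(X)).
\]
Let $L(h,S)$ be the number of mistakes of $h$ on a multiset $S$ of examples.
The \emph{oracle} is a fixed function that returns a minimizer of $L(\cdot,S)$
over $\H$. It accepts at most one constraint $h(x)=y$, and reports if the
constraint is infeasible.

A learner is \emph{uncorrected} if it returns a minimizer of $L(\cdot,S)$ over
all of $\H$, where $S$ consists of all the examples it queried, with their true
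labels. Its method of choosing queries is unrestricted.

\subsection{Disagreement Profiles}

Define
$M(r):=\Pr(\exists h\in\H:\ \Delta(h)\le r,\ h(X)\ne h^*(X))$.
A \emph{profile} is a non-decreasing function $\phi:(0,\infty)\to(0,1]$ such
that $\phi(1)=1$ and $\phi(r)/r$ is non-increasing. Thus
\begin{equation}\label{eq:profile}
\min\{1,u\}\,\phi(r)\ \le\ \phi(ur)\ \le\ \max\{1,u\}\,\phi(r)
\qquad(u,r>0).
\end{equation}
A problem \emph{has profile $\phi$} if $M\le\phi$. It has profile $\phi$
\emph{above $\eps$} if $M(r)\le\phi(r)$ for all $r\ge\eps$. Every problem has
the profile $\phi\equiv1$, and our algorithm is not told any profile.

Fix $\delta\in(0,1)$, and let
\[
K:=\lceil\log_2n\rceil,\qquad \Lambda:=\ln(11n^4|\H|/\delta).
\]
Given $\phi$, let $r_n$ be the unique positive solution of
$nr^2=\Lambda\phi(r)$.

\section{A Deviation Bound for Unweighted Samples}

Fix a classifier $f$ and a region $D\subseteq\X$ in which every label is to be
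queried. Say that $h$ \emph{dissents} at $x$ if
$I_h(x):=\I[h(x)\ne f(x)]$ equals one. A bad hypothesis $h$ may beat $f$ on
$D$. To offset this, we would like to query at a constant rate $a(h)$ on the
rest of its dissent region. But different hypotheses call for different rates
on overlapping regions, and using the largest rate creates a new bias. The
following identity resolves the conflict.

\begin{lemma}\label{lem:identity}
Let $\mu$ be a distribution on $\H$, let $a:\H\to[0,1]$, and let
$p(x):=\E_{h\sim\mu}I_h(x)$. Set $P(x):=1$ on $D$, and elsewhere
$P(x):=\E_{h\sim\mu}[a(h)\mid I_h(x)=1]$ (zero if $p(x)=0$). Then
\[
\E[P(X)p(X)Yf(X)]\ \ge\
\E_{h\sim\mu}\bigl[a(h)(\err(h)-\err(f))-(1-a(h))\Pr(X\in D)\bigr].
\]
\end{lemma}
\begin{proof}
For every $x$,
$P(x)p(x)=\E_{h\sim\mu}\bigl[(a(h)+(1-a(h))\I[x\in D])I_h(x)\bigr]$.
Multiply by $yf(x)$ and take expectations, using
$I_h(x)yf(x)=\I[h(x)\ne y]-\I[f(x)\ne y]$.
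\end{proof}

The left side is the expected amount by which $h\sim\mu$ falls behind $f$ on
the queried data in one round. The proof needs two labels, since all
dissenters at $x$ must incur the same loss.

The next procedure chooses $\mu$ so that it tracks the hypotheses that are
gaining on $f$. It uses an envelope $\bar a:\X\to[0,1]$ and a number
$\eta\in(0,1/4]$. A \emph{synthetic block} is generated from a fresh unlabeled
point $X'$. With probability $1-\bar a(X')$ it is empty. Otherwise it consists
of four copies of $(X',\sigma f(X'))$, where $\sigma$ is a random sign with
mean $\eta$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Procedure} $\textsc{Dissent}(f,D,a,\bar a,\eta,m)$\\
For $t=1,\ldots,m$, let $X_t$ be the next point of the stream.
\begin{enumerate}
\item If $X_t\in D$, query its label.
\item Otherwise, make up to $n$ independent trials. In each trial, call the
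oracle on the examples queried so far in this procedure, together with $m-t$
fresh synthetic blocks. Stop at the first returned $h$ that dissents at $X_t$,
and query with probability $a(h)$. If there is none, do not query.
\end{enumerate}
\end{minipage}}
\end{center}
Synthetic blocks are discarded after each trial.

\begin{theorem}\label{thm:dissent}
Let $m\le n$. Suppose that $\bar a=1$ on $D$, that $\bar a(x)\ge a(h)$
whenever $h$ dissents at $x$, and that every $h\in\H$ satisfies
\begin{equation}\label{eq:drift}
a(h)(\err(h)-\err(f))-(1-a(h))\Pr(X\in D)-5\eta\,\E[\bar a(X)I_h(X)]
\ \ge\ -\beta .
\end{equation}
Then, for any $s>0$, with probability at least $1-e^{-s}$, the sample $S$
queried by \textsc{Dissent} satisfies
\[
L(h,S)-L(f,S)\ \ge\ -m\beta-1-\frac{2\ln|\H|+s}{\eta}
\qquad\text{for all }h\in\H.
\]
\end{theorem}

This theorem and the remaining results are proved in the appendices.

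\section{Algorithm}

Algorithm 1 proceeds in \emph{runs}, each divided into \emph{epochs} of
doubling length. A run has a scale $B$, which is doubled if it turns out to be
too small for the noise.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1} (stop as soon as the $n$ stream points are used up)\\
For $B=4,8,16,\ldots$, perform a run with $\tau:=B\Lambda$:\\
Query the next point, and call it \emph{close}. Then, for $k=0,1,2,\ldots$:
\begin{enumerate}
\item The run has now used $2^k$ points. If more than $B^2\Lambda$ of them
were close, end the run.
\item Let $S_k$ be the sample queried in this run, and let $f_k$ minimize
$L(\cdot,S_k)$. Define
\begin{align*}
R_k(h)&:=L(h,S_k)-L(f_k,S_k), & \Gamma_k&:=30(3K-k)\tau,\\
G_k(x)&:=\min\{R_k(h):h(x)\ne f_k(x)\}, & D_k&:=\{x:G_k(x)\le\Gamma_k\}.
\end{align*}
\item Let $j(h):=\min\{j\le k:R_j(h)>\Gamma_j\}$ and
$j(x):=\min\{j\le k:x\notin D_j\}$. Define
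\[
a(h):=\min\{1,B2^{j(h)-k}\},\qquad \bar a(x):=\min\{1,B2^{j(x)-k}\}.
\]
\item (Epoch $k$.) Run $\textsc{Dissent}(f_k,D_k,a,\bar a,1/B,m)$, where $m$
is the smaller of $2^k$ and the number of points left. Call the stream points
that fall in $D_k$ \emph{close}.
\end{enumerate}
Return a minimizer $\hat h$ of $L(\cdot,S)$ over $\H$, where $S$ consists of
all examples queried in all runs.
\end{minipage}}
\end{center}

Here $\min\emptyset=\infty$. Since $k\le K-1$, we have
$60K\tau\le\Gamma_k\le90K\tau$.

The rate $a(h)$ depends only on how long ago $h$ fell behind the leader. It
stays at one for $\log_2B$ further epochs and then halves in each epoch. The
threshold $\Gamma_k$ drops by $30\tau$ per epoch. We will see that no
hypothesis can make up that much in an epoch, so a hypothesis that falls
behind stays behind, although it is never excluded from any optimization.

Each value $G_j(x)$ takes one oracle call with one constraint, and $j(h)$ is
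computed from the stored samples. In total the algorithm uses $O(n^3\log n)$
oracle calls and $O(n^3)$ unlabeled points.

\section{Analysis}

\subsection{Correctness}

The first guarantee holds for every distribution.

\begin{theorem}\label{thm:exact}
With probability at least $1-\delta$, the sample $S$ queried by Algorithm 1
satisfies
\[
\operatorname*{arg\,min}_{h\in\H}L(h,S)\ =\
\operatorname*{arg\,min}_{h\in\H}\sum_{t=1}^n\I[h(X_t)\ne Y_t]
\]
as sets. On the same event, $\Delta(\hat h)\le6r_n$ for every profile $\phi$
of the problem.
\end{theorem}

Any guarantee for passive ERM on $n$ examples therefore transfers to anyone
who runs ERM over $\H$ on $S$, without knowing how $S$ was collected.

\subsection{Label Complexity Analysis}

\begin{theorem}\label{thm:labels}
If the problem has profile $\phi$, then the expected number of queries made by
Algorithm 1 is
\[
O\bigl(n\,\phi(\phi(r_n))\log^8n\bigr).
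\]
\end{theorem}

The composition has the following source. About $n\phi(r_n)$ queries are spent
on comparing the nearly optimal hypotheses. These queries may give a bad
hypothesis an advantage of that same size, which is enough to hide an excess
error of $\phi(r_n)$. Hypotheses with that excess error disagree on a region
of probability up to $\phi(\phi(r_n))$. Lemma~\ref{lem:identity} prevents the
queries in this larger region from causing the same problem again.

\subsection{Analysis under Low Noise Conditions}

Suppose, as in~\cite{BHLZ10}, that for some $\kappa\ge1$ and $0<\alpha\le1$,
\begin{equation}\label{eq:noise}
\rho(h)\le\kappa\,\Delta(h)^\alpha\qquad\text{for all }h\in\H.
\end{equation}
This allows $h^*$ to have constant error and to be far from the Bayes
classifier. Let $\theta\ge1$ bound the disagreement coefficient~\cite{Han07},
so that $\Pr(\exists h:\rho(h)\le r,\ h(X)\ne h^*(X))\le\theta r$ for all
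$r>0$. Then $\phi(r)=\min\{1,\theta\kappa r^\alpha\}$ is a profile of the
problem, and $r_n\le(\theta\kappa\Lambda/n)^{1/(2-\alpha)}$. Substituting in
Theorem~\ref{thm:labels} gives the following.

\begin{corollary}\label{cor:upper}
Under Eq.~\eqref{eq:noise}, the expected number of queries is
\[
O\Bigl((\theta\kappa)^{\frac{2+\alpha}{2-\alpha}}\cdot n\cdot
(\Lambda/n)^{\frac{\alpha^2}{2-\alpha}}\cdot\log^8n\Bigr).
\]
For fixed $\theta,\kappa,\delta$, excess error $\eps$ is therefore reached
with $\tilde O(\eps^{-(2-\alpha-\alpha^2)}\log|\H|)$ labels.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

The lower bounds apply to a broader kind of learner. It knows $\H$ and the
distribution of $X$, and has unlimited computation. At each step it chooses a
point $x$ and a weight in $[1,W]$, and then receives an independent label
drawn from the conditional distribution at $x$. It returns a minimizer of the
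weighted number of mistakes on all its queries, breaking ties as it likes. We
call such a learner \emph{$W$-bounded}. Uncorrected learners, whether they use
a stream or a pool, are $1$-bounded. A learner \emph{succeeds} if its excess
error is at most $\eps$ with probability at least $9/10$.

\begin{theorem}\label{thm:lower}
Let $C:=10^8$. Fix a profile $\phi$, integers $d\ge1$ and $J\ge0$, and numbers
$\eps>0$ and $W\ge1$. Put $v_0:=\phi(\eps)$ and $v_j:=\phi(v_{j-1})$. Assume
$v_0\ge CW\eps$ and, if $J\ge1$, that $v_J\ge Cv_{J-1}$. There are a class of
$2^d+J$ hypotheses and a family of distributions, all with profile $\phi$
above $\eps$, such that a $W$-bounded learner that succeeds on each of them
with at most $q$ queries must have
\[
q\ \ge\ \frac{d\,v_0\,v_J}{C\,96^J\,W\eps^2}.
\]
The construction uses two labels if $J\le1$ and three labels otherwise.
\end{theorem}

For two labels this matches Theorem~\ref{thm:labels} for every profile.

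\begin{corollary}\label{cor:minimax}
Let $N\ge3$ and $\phi(\eps)\ge C\eps$. Over binary problems with $|\H|\le N$
and profile $\phi$ above $\eps$, the minimax label complexity of uncorrected
learning is
\[
\frac{\phi(\eps)\,\phi(\phi(\eps))}{\eps^2}\,\log N,
\]
up to factors polynomial in $\log(1/\eps)$ and $\log\log N$.
\end{corollary}

\begin{corollary}\label{cor:lower}
For each $\alpha\in(0,1]$ and $\xi>0$ there is a $\kappa$ such that, for all
small $\eps$, the following holds for problems satisfying
Eq.~\eqref{eq:noise} with $\theta\le2$ and $|\H|=O(\log(1/\eps))$. In the
worst case, uncorrected learners need $\Omega(\eps^{-(2-\alpha-\alpha^2)})$
queries with two labels, and $\Omega(\eps^{-(2-\alpha)+\xi})$ queries with
three labels. Moreover, if $\alpha<1$, a $W$-bounded learner that succeeds on
the binary problems with $\tilde O(\eps^{-(2-2\alpha)})$ queries must have
$W=\tilde\Omega(\eps^{-\alpha(1-\alpha)})$.
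\end{corollary}

On these hard problems, $h^*$ can be identified from
$O(\eps^{-(2-2\alpha)})$ labels at a single point. The remaining queries are
needed only to make $h^*$ minimize the training error.

\section{Conclusion}

In binary classification, sampling bias can be cancelled while the data are
being collected. Ordinary training then finds the same solution as a passive
learner, and the optimal fraction of labels changes from $\phi(\eps)$ to
$\phi(\phi(\eps))$. With three labels, some correction at training time is
necessary to guarantee any polynomial improvement in the rate.

We have not optimized the constants or logarithmic factors, and Algorithm 1
uses many more oracle calls and unlabeled points than the algorithm
of~\cite{BHLZ10}. We do not know whether a constant number of calls per point
suffices, or whether the factor $1/W$ in Theorem~\ref{thm:lower} is attainable
for intermediate values of $W$.

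\appendix

\section{Proof of the Deviation Bound}

We use the following consequence of $e^u\le1+u+u^2$ for $|u|\le1$. If
$|U|\le1$ and $|\lambda|\le1$, then
\begin{equation}\label{eq:mgf}
\ln\E e^{\lambda U}\le\lambda\,\E U+\lambda^2\,\E U^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dissent}]
Let $Q_t$ indicate a query in round $t$, and put $\zeta_t:=Q_tY_tf(X_t)$. On
the examples queried in the first $t$ rounds, the mistakes of $h$ minus those
of $f$ equal $Z_t(h):=\sum_{i\le t}\zeta_iI_h(X_i)$. A synthetic block
contributes $\omega I_h(X')$ to this difference, where $\omega=0$ if it is
empty and $\omega=4\sigma$ otherwise. Let $\Xi_l(h)$ be the contribution of
$l$ independent blocks, and define
\[
\Psi_t:=\E_\Xi\min_{h\in\H}\bigl(Z_t(h)+\Xi_{m-t}(h)\bigr).
\]
We must bound $\Psi_m=\min_hZ_m(h)$ from below.

\emph{The initial value.} Since $\tanh\eta\le\eta$, we have
$\E e^{-2\eta\sigma}=\cosh2\eta-\eta\sinh2\eta\le1$. Hence
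$\E e^{-\eta\Xi_m(h)/2}\le1$ for each $h$, and Jensen's inequality gives
$\Psi_0\ge-(2/\eta)\ln|\H|$.

\emph{One round.} Condition on the history before $X_t$ is drawn. Let $\mu$ be
the law of the oracle's answer in one trial of round $t$. This answer
minimizes $Z_{t-1}+\Xi_{m-t}$, and $\mu$ does not depend on $X_t$. Let
$p(x):=\E_{h\sim\mu}I_h(x)$ and
\[
F_x(u):=\E_\Xi\min_h\bigl(Z_{t-1}(h)+uI_h(x)+\Xi_{m-t}(h)\bigr).
\]
The function $F_x$ is concave and $1$-Lipschitz, and $F:=F_x(0)$ does not
depend on $x$. Put $b_x(u):=F+up(x)-F_x(u)$. Substituting the oracle's answer
into the minimum shows $b_x\ge0$. Also $b_x$ is convex and $b_x(0)=0$, so
$b_x(\pm4)\ge4b_x(\pm1)$. Write
\[
A:=\E[\bar a(X)p(X)],\qquad \chi:=\E[\bar a(X)(b_X(1)+b_X(-1))].
\]
Separating one of the $m-t+1$ blocks in $\Psi_{t-1}$ gives
\begin{equation}\label{eq:before}
\Psi_{t-1}-F=\E[\omega p(X')-b_{X'}(\omega)]\le4\eta A-2(1-\eta)\chi .
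\end{equation}
Next, $\Psi_t=F_{X_t}(\zeta_t)$, so
$U:=\Psi_t-F=\zeta_tp(X_t)-b_{X_t}(\zeta_t)$ satisfies $|U|\le1$. The query
probability at $x$ is at most $\bar a(x)$. Therefore
\[
\E U\ge\E[\zeta_tp(X_t)]-\chi,\qquad \E U^2\le\E|U|\le A+\chi .
\]
Combining these with Eqs.~\eqref{eq:mgf} and~\eqref{eq:before},
\begin{equation}\label{eq:step}
\ln\E e^{-\eta(\Psi_t-\Psi_{t-1})}
\le-\eta\bigl(\E[\zeta_tp(X_t)]-5\eta A+(1-3\eta)\chi\bigr).
\end{equation}
At $x\notin D$, the query probability is $(1-(1-p(x))^n)P(x)$, with $P$ as in
Lemma~\ref{lem:identity}. Since $p(1-p)^n\le1/n$, that lemma and
Eq.~\eqref{eq:drift} give $\E[\zeta_tp(X_t)]-5\eta A\ge-\beta-1/n$. As
$(1-3\eta)\chi\ge0$, the right side of Eq.~\eqref{eq:step} is at most
$\eta(\beta+1/n)$.

Iterating gives $\E e^{-\eta(\Psi_m-\Psi_0)}\le e^{\eta(m\beta+1)}$, and
Markov's inequality completes the proof.
\end{proof}

\section{Remaining Proofs}

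\subsection{Invariants of Algorithm 1}

Within a run, let $V_k:=\{h:R_k(h)\le\Gamma_k\}$ and $\pi_k:=\Pr(X\in D_k)$.
Then $D_k$ is the set of points at which two members of $V_k$ disagree. Put
$V_{-1}:=\H$, $D_{-1}:=\X$, and $\pi_{-1}:=1$. Call epoch $k$ \emph{regular}
if, for all $0\le j\le k$:
\begin{enumerate}
\item[(a)] $h^*\in V_j\subseteq V_{j-1}$;
\item[(b)] $2^j\pi_{j-1}\le3B\tau$;
\item[(c)] $2^j\Delta(f_j)\le4\tau$;
\item[(d)] $2^j\Delta(h)\le100K\tau$ for $h\in V_j$, and
$2^j\Delta(h)\ge50K\tau$ for $h\in V_{j-1}\setminus V_j$.
\end{enumerate}
Regularity is determined before the epoch starts. In a regular epoch the sets
$D_j$ are nested, so
\begin{equation}\label{eq:envelope}
\E\,\bar a(X)\le\pi_k+\sum_{j=0}^k\min\{1,B2^{j-k}\}\,\pi_{j-1}.
\end{equation}

\begin{lemma}\label{lem:gain}
Condition on a history for which epoch $k$ is regular. With probability at
least $1-e^{-\Lambda}$, the sample $S'$ queried in this epoch satisfies
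$L(h,S')-L(f_k,S')\ge-23\tau$ for all $h\in\H$.
\end{lemma}
\begin{proof}
We apply Theorem~\ref{thm:dissent} with $\eta=1/B$ and $s=\Lambda$. By (a),
$\bar a=1$ on $D_k$. Suppose $h$ dissents at $x\notin D_k$. All members of
$V_{j(x)}$, including $f_k$, agree at $x$, so $h\notin V_{j(x)}$. Thus
$j(h)\le j(x)$ and $a(h)\le\bar a(x)$.

We claim that every $h$ satisfies
\begin{equation}\label{eq:claim}
a(h)\Delta(h)-(1-a(h))\pi_k-(5/B)\,\E[\bar a(X)I_h(X)]\ \ge\ -15\tau/2^k .
\end{equation}
There are three cases.
\begin{itemize}
\item If $h\in V_k$, then $a(h)=1$ and
$\E I_h(X)\le\pi_{k-1}\le3B\tau/2^k$, which suffices.
\item If $j:=j(h)\le k$ and $a(h)=1$, then $h,f_k\in V_{j-1}$. By (b) and (d),
$(5/B)\E I_h(X)\le15\tau/2^j\le\Delta(h)$.
\item If $a(h)<1$, then $a(h)\Delta(h)\ge50KB\tau/2^k$ by (d). By (b) and
Eq.~\eqref{eq:envelope}, $\pi_k\le3B\tau/2^k$ and
$\E\,\bar a(X)\le4KB^2\tau/2^k$. The two subtracted terms therefore total at
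most $23KB\tau/2^k$.
\end{itemize}
By Eq.~\eqref{eq:claim} and (c), Eq.~\eqref{eq:drift} holds with
$\beta=19\tau/2^k$. The resulting bound is at least
$-19\tau-1-3\tau\ge-23\tau$.
\end{proof}

For an interval $T$ of stream positions, let $Z_T(h)$ be the number of
mistakes of $h$ minus that of $h^*$ on \emph{all} examples in $T$. Let $N_T$
be the number of close points in $T$. Let $\Pi_T$ be the sum over $t\in T$ of
the conditional probability, given the past, that $X_t$ is close.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta/n$, every epoch is regular and satisfies
the conclusion of Lemma~\ref{lem:gain}, and for all intervals $T$, all
$h\in\H$, and all integers $1\le B\le4n$,
\begin{gather}
\bigl|Z_T(h)-|T|\Delta(h)\bigr|\le|T|\rho(h)/B+B\Lambda,\label{eq:dev}\\
\Pi_T\le2(N_T+\Lambda),\qquad N_T\le2\Pi_T+\Lambda.\label{eq:count}
\end{gather}
\end{lemma}
\begin{proof}
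By Eq.~\eqref{eq:mgf} with $\lambda=\pm1/B$, each instance of
Eq.~\eqref{eq:dev} fails with probability at most $2e^{-\Lambda}$. Both
$\exp(\Pi_T/2-N_T)$ and $\exp(N_T-2\Pi_T)$ have expectation at most one, so
the same is true of Eq.~\eqref{eq:count}. There are at most $n$ epochs. Hence,
outside an event of probability
$(8n^3|\H|+2n^2+n)e^{-\Lambda}\le\delta/n$, both displays hold and every
regular epoch satisfies the conclusion of Lemma~\ref{lem:gain}.

A run ends in Step 1 only if $B^2\Lambda<n$. So there are at most $K$ runs,
and each has $B\le4n$. Fix a run. Suppose that epoch $k$ starts and that its
earlier epochs are regular. We verify (a)--(d) for $j=k$.

Each of the first $2^k$ points of the run was close with conditional
probability at least $\pi_{k-1}$. Step 1 and Eq.~\eqref{eq:count} give
$2^k\pi_{k-1}\le2(B^2+1)\Lambda\le3B\tau$, which is (b). If $k\ge1$ and
$h\notin V_{k-1}$, then Lemma~\ref{lem:gain} gives
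\[
R_k(h)\ge L(h,S_k)-L(f_{k-1},S_k)>\Gamma_{k-1}-23\tau>\Gamma_k.
\]
Thus $f_k\in V_k\subseteq V_{k-1}$.

For $h\in V_{k-1}$, every point of the run at which $h$ and $h^*$ disagree has
been queried, and $\rho(h)\le\pi_{k-1}$. By Eq.~\eqref{eq:dev} and (b),
\[
\bigl|L(h,S_k)-L(h^*,S_k)-2^k\Delta(h)\bigr|\le4\tau .
\]
Taking $h=f_k$ gives (c) and $R_k(h^*)\le4\tau$, which completes (a). It
follows that $2^k\Delta(h)-4\tau\le R_k(h)\le2^k\Delta(h)+8\tau$ on $V_{k-1}$.
Since $60K\tau\le\Gamma_k\le90K\tau$, this gives (d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Work on the event of Lemma~\ref{lem:good}. Say that $h$ \emph{falls behind} in
a run if $h\notin V_k$ for some epoch $k$ of that run. In a run where $h$ does
not fall behind, all its disagreements with $h^*$ are queried. So if $h$ never
falls behind, then $L(h,S)-L(h^*,S)=Z_{[1,n]}(h)$. It remains to show that any
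other $h$ is strictly worse than $h^*$ on both samples.

Suppose $h\in V_{j-1}\setminus V_j$ in a run with parameters $B,\tau$. Then
$\rho(h)/B\le3\tau/2^j$ and $\Delta(h)\ge50\tau/2^j$. By Eq.~\eqref{eq:dev},
\begin{equation}\label{eq:behind}
Z_T(h)\ge47\tau|T|/2^j-\tau\qquad\text{for every interval }T.
\end{equation}
In particular $Z_{[1,n]}(h)>0$.

Let $k$ be the last epoch of this run, and let $S''$ be the sample queried in
the whole run. Since $h\notin V_k$, Lemma~\ref{lem:gain} gives
$L(h,S'')-L(f_k,S'')>\Gamma_k-23\tau\ge37K\tau$. The run has at most
$2^{k+1}$ points, and $f_k$ does not fall behind in it. So Eq.~\eqref{eq:dev}
and (b) give $L(f_k,S'')-L(h^*,S'')\ge-7\tau$. This run therefore contributes
at least $30K\tau$ to $L(h,S)-L(h^*,S)$. By the same argument, any other run
in which $h$ falls behind contributes a positive amount. Each remaining run
contributes at least $-\tau$ by Eq.~\eqref{eq:behind}. There are at most $K$
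runs, so $L(h,S)>L(h^*,S)$.

For the error bound we may assume $r_n<1$ and $\Delta(\hat h)>r_n$. Since
$\phi(r_n)\ge r_n$, we have $nr_n\ge\Lambda$. Let
$B:=\lceil2nr_n/\Lambda\rceil\le3nr_n/\Lambda$. Then
\[
\rho(\hat h)\le\phi(\Delta(\hat h))\le\Delta(\hat h)\phi(r_n)/r_n
\le B\Delta(\hat h)/2,
\]
and Eq.~\eqref{eq:dev} gives
$0\ge Z_{[1,n]}(\hat h)\ge n\Delta(\hat h)/2-3nr_n$. \qed

\subsection{Proof of Theorem~\ref{thm:labels}}

The bound is trivial if $r_n\ge1$, so assume $r_n<1$ and hence
$nr_n\ge\Lambda$. We bound the sum of the conditional query probabilities on
the event of Lemma~\ref{lem:good}. The complementary event adds at most one to
the expectation. By (d),
\begin{equation}\label{eq:mass}
\pi_j\le\phi(100K\tau/2^j),
\end{equation}
and this also holds for $j=-1$. By Eq.~\eqref{eq:profile}, $u\phi(c/u)$ is
non-decreasing in $u$ for each $c>0$.

We first bound the scale. If a run ends in Step 1, then
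Eqs.~\eqref{eq:count}, \eqref{eq:mass}, and~\eqref{eq:profile} give
\[
B^2\Lambda\le2(K+1)\,n\,\phi(100K\tau/n)+\Lambda
\le400K^2n\,\phi(\tau/n)+\Lambda .
\]
Since $B\ge4$, this implies $\tau^2\le500K^2n\Lambda\phi(\tau/n)$. If
$\tau\ge nr_n$, then $\phi(\tau/n)\le\tau r_n/\Lambda$, and so
$\tau\le500K^2nr_n$. The first run has $\tau=4\Lambda\le4nr_n$. Every run thus
has $\tau\le1000K^2nr_n$, and therefore
\[
B\tau=\tau^2/\Lambda\le10^6K^4n\,\phi(r_n).
\]

By Eqs.~\eqref{eq:mass} and~\eqref{eq:profile}, each of the at most $K+1$
terms in Eq.~\eqref{eq:envelope} is at most $\phi(200KB\tau/2^k)$. The
conditional query probabilities in epoch $k$ therefore sum to at most
\[
2^k\,\E\,\bar a(X)\le(K+1)\,n\,\phi(200KB\tau/n)
=O\bigl(K^6n\,\phi(\phi(r_n))\bigr).
\]
There are at most $K^2$ epochs. Each run makes one further query, which is
absorbed because $n\phi(\phi(r_n))\ge nr_n\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

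The sequence $\eps,v_0,v_1,\ldots$ is non-decreasing, so its successive ratios
are non-increasing. Hence $C\le v_j/v_{j-1}\le v_0/\eps$ for $1\le j\le J$.
Define
\[
\gamma:=10\eps/v_0,\qquad \mu_j:=3v_{j-1}/v_j .
\]
Then $\gamma\le10/(CW)$ and $0.3\gamma\le\mu_j\le3/C$.

\paragraph{The construction.}
The labels are $0,1,2$, and the distributions are indexed by
$\sigma\in\{\pm1\}^d$.
\begin{center}
\begin{tabular}{lll}
\hline
Point & Mass & Probabilities of labels $0,1,2$\\
\hline
$x_i$ \ ($1\le i\le d$) & $v_0/(2d)$ &
$(3/4+\sigma_i\gamma,\ 1/4-\sigma_i\gamma,\ 0)$\\
$x_i'$ \ ($1\le i\le d$) & $v_0/(2d)$ & $(3/4,\ 1/4,\ 0)$\\
$z_j$ \ ($1\le j<J$) & $v_j/2$ & $(1/4,\ 1/4-\mu_j,\ 1/2+\mu_j)$\\
$z_J$ \ (if $J\ge1$) & $v_J/2$ & $((1+\mu_J)/2,\ (1-\mu_J)/2,\ 0)$\\
\hline
\end{tabular}
\end{center}
The points $x_i,x_i'$ together with $z_1,\ldots,z_j$ have mass at most
$v_j\le1$. Any remaining mass goes to one more point, whose label is $0$.

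Each hypothesis predicts $0$ except as follows. For $u\in\{\pm1\}^d$, the
hypothesis $h_u$ predicts $1$ at $x_i$ if $u_i=-1$, and at $x_i'$ if $u_i=+1$.
For $1\le j\le J$, the hypothesis $g_j$ predicts $1$ at $z_j$ and, if $j\ge2$,
predicts $2$ at $z_{j-1}$. The label $2$ is unused when $J\le1$.

The error of $h_\sigma$ exceeds that of the constant classifier $0$ by at most
$v_0/4$. The error of $g_j$ exceeds it by at least
$\mu_jv_j/2-v_{j-1}/4=5v_{j-1}/4$. Thus $h^*=h_\sigma$, and
\[
\Delta(h_u)=\frac{10\eps}{d}\,|\{i:u_i\ne\sigma_i\}|,\qquad
\Delta(g_j)\ge v_{j-1}>\eps .
\]
Given $r\ge\eps$, let $j$ be the largest index with $\Delta(g_j)\le r$, or $0$
if there is none. Then $M(r)\le v_j\le\phi(r)$, so the profile condition
holds.

\paragraph{The learner must query points that hurt its own answer.}
Draw $\sigma$ uniformly, and let $k:=\lfloor1/(2000\gamma^2)\rfloor$. Call $i$
\emph{wrong} unless the output is some $h_u$ with $u_i=\sigma_i$. Call $i$
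\emph{costly} if the output is some $h_u$ with $u_i=-1$ and $x_i$ is queried
more than $k$ times.

Let $E_i$ be the event that the output is some $h_u$ with $u_i=-1$ and $x_i$
is queried at most $k$ times. This event depends on $\sigma_i$ only through
the first $k$ labels at $x_i$. The Kullback--Leibler divergence between the
two laws of one such label is at most $4\gamma^2/(7/64)\le37\gamma^2$. By
Pinsker's inequality,
\[
\Pr(E_i\mid\sigma_i=-1)\le\Pr(E_i\mid\sigma_i=+1)+0.1 .
\]
If $\sigma_i=+1$ and $E_i$ holds, then $i$ is wrong. If $\sigma_i=-1$ and
$E_i$ fails, then $i$ is wrong or costly. So each $i$ is wrong or costly with
probability at least $0.45$. With probability at least $0.25/0.8>0.3$, at
least $d/5$ indices are therefore wrong or costly.

An output with excess error at most $\eps$ is some $h_u$ with at most $d/10$
wrong indices. Let $T_0(u)$ be the total weight of the queries at points where
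$h_u$ predicts $1$. We conclude that, with probability more than $0.2$,
\begin{equation}\label{eq:costly}
\text{the output is some $h_u$ with }\quad
T_0(u)\ge s_0:=\frac{d}{20000\gamma^2}.
\end{equation}

\paragraph{Concentration.}
Fix a set of points and a function $\psi(y)\in[-1,1]$. Let $T$ be the total
weight of the queries in the set. Let $\Sigma$ be the sum over these queries
of $w\,(\psi(Y)-\E[\psi(Y)\mid x,\sigma])$, where $w$ is the weight. Weights
are chosen before labels and satisfy $w^2\le Ww$. So Hoeffding's lemma,
applied to one query at a time, gives
$\E\exp(\lambda\Sigma-\lambda^2WT/2)\le1$. Taking $\lambda=2b/W$ for $b>0$,
\begin{equation}\label{eq:weighted}
\Pr\bigl(\Sigma>bT+tW/(2b)\bigr)\le e^{-t}.
\end{equation}

Let $T_j$ be the total weight at $z_j$. Define the following differences of
weighted label counts:
\begin{itemize}
\item $U_0(u)$ counts $0$s minus $1$s at the points where $h_u$ predicts $1$;
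\item $U_j$ counts $2$s minus $0$s at $z_j$, for $1\le j<J$;
\item $U_j'$ counts $0$s minus $1$s at $z_j$, for $1\le j\le J$.
\end{itemize}
The mean per unit weight is at least $1/4$ for the first two, and is $\mu_j$
for the third. Put $t_j:=d+j+4$. Apply Eq.~\eqref{eq:weighted} with $b=1/8$ to
the negatives of the first two, and with $b=\mu_j$ to the third. Outside an
event of probability at most $2^de^{-t_0}+2\sum_{j\ge1}e^{-t_j}<0.1$, we have,
for all $u$ and all applicable $j\ge0$,
\begin{equation}\label{eq:counts}
U_j\ge T_j/8-4t_jW,\qquad U_j'\le2\mu_jT_j+t_jW/(2\mu_j).
\end{equation}
Fix an outcome on which Eqs.~\eqref{eq:costly} and~\eqref{eq:counts} both
hold, and let $T_0,U_0$ refer to the output $h_u$.

\paragraph{Each repair forces a larger one.}
The output has no more weighted mistakes than any $g_j$. This says that
\begin{equation}\label{eq:erm}
U_1'\ge U_0,\qquad U_j'\ge U_{j-1}+U_0\quad(2\le j\le J).
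\end{equation}
Let $s_j:=s_{j-1}/(32\mu_j)$, which is at least $2s_{j-1}$. For $j\ge1$ we
have $t_j\le6d\,2^{j-1}$, and so
\[
4t_{j-1}W+\frac{t_jW}{2\mu_j}\le\frac{3t_jW}{\gamma}
\le\frac{180\,d\,2^{j-1}}{C\gamma^2}\le\frac{s_{j-1}}{16}.
\]
In particular $U_0\ge0$ when $J\ge1$. If $T_{j-1}\ge s_{j-1}$, then
Eqs.~\eqref{eq:counts} and~\eqref{eq:erm} give
$2\mu_jT_j\ge s_{j-1}/8-s_{j-1}/16$, that is, $T_j\ge s_j$. By induction,
\[
qW\ \ge\ T_J\ \ge\ s_J\ =\ \frac{s_0v_J}{96^Jv_0}
\ =\ \frac{d\,v_0v_J}{2\cdot10^6\cdot96^J\eps^2}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

For the lower bound, use Theorem~\ref{thm:lower} with $W=1$ and
$d=\lfloor\log_2(N-1)\rfloor$. Take $J=1$ if $v_1\ge Cv_0$. Otherwise take
$J=0$, which loses at most a factor $C$.

For the upper bound, the problem has the profile $\max\{\phi,\phi(\eps)\}$.
Take $\delta=1/20$ and the least $n\ge36\Lambda\phi(\eps)/\eps^2$. For this
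profile $r_n\le\eps/6$, so Theorems~\ref{thm:exact} and~\ref{thm:labels} give
excess error at most $\eps$ with $O(n\phi(\phi(\eps))\log^8n)$ expected
queries. Stopping at twenty times this bound, and returning an ERM on the
queried examples, adds at most $1/20$ to the failure probability. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

Choose $\kappa\ge C$ with $\log_\kappa96\le\xi$. Use the construction above
with $d=1$ and $\phi(r)=\min\{1,\kappa r^\alpha\}$. We have
$\rho(h_{-\sigma})=v_0\le\kappa\Delta(h_{-\sigma})^\alpha$ and
\[
v_j/2\le\rho(g_j)\le v_j\le\kappa v_{j-1}^\alpha\le\kappa\Delta(g_j)^\alpha,
\]
so Eq.~\eqref{eq:noise} holds. The hypotheses $h_{\pm1},g_1,\ldots,g_j$
disagree on a set of mass at most $v_j$, so $\theta\le2$.

For two labels, take $J=1$. For small $\eps$ we have $v_0=\kappa\eps^\alpha$
and $v_1=\kappa^{1+\alpha}\eps^{\alpha^2}$. Theorem~\ref{thm:lower} then gives
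$qW=\Omega(\eps^{-(2-\alpha-\alpha^2)})$ whenever $W\le\eps^{-(1-\alpha)}$.
This proves the binary bound. It also proves the claim about weights, which is
immediate when $W>\eps^{-(1-\alpha)}$.

For three labels, take $W=1$ and the largest $J$ with $v_J<1$. Then
$v_j\ge\kappa v_{j-1}$ for $1\le j\le J$, so $J\le\log_\kappa(1/\eps)$ and
$96^{-J}\ge\eps^\xi$. By maximality, $v_J\ge\kappa^{-1/\alpha}$.
Theorem~\ref{thm:lower} gives $q=\Omega(\eps^{-(2-\alpha)+\xi})$. \qed

\end{document}
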